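# A Short Proof of the Generalized Jensen Inequalities over Infinite Time-Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fridman, Johansson and Xia refined the weighted Jensen inequality on the half-line by means of an auxiliary function with zero mean. We give a short self-contained proof under their hypotheses: a positive definite matrix, a non-negative weight, convergent integrals and non-zero denominators. Two translations of the vector function leave the difference between the two sides unchanged and make the right-hand side zero. The same proof gives the double integral and summation versions, together with the cases of equality. It is a rearrangement of the classical proof of Bessel's inequality that saves one computation.

## 1 Introduction

Stability conditions for time-delay systems are often derived from Lyapunov–Krasovskii functionals, whose derivatives contain integrals of quadratic forms. The standard lower bound for such an integral is the Jensen inequality [5]. On finite intervals it was sharpened by Seuret and Gouaisbaut [10], and then by Park, Lee and Lee [9], who admitted a general auxiliary function.

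Infinite distributed delays call for weighted inequalities on the half-line. For a matrix $R\succ0$ and a kernel $K\ge0$ with finite positive mass $K_0$, Solomon and Fridman [11] used

$$
\int_0^{\infty}K\,\omega^TR\,\omega\,ds\ \ge\ K_0^{-1}\Omega_0^TR\,\Omega_0,\qquad \Omega_0=\int_0^\infty K\omega\,ds. \tag{1}
$$

The main theorem of Liu, Fridman, Johansson and Xia [7, Theorem 1] adds a second term. If a scalar function $g$ satisfies $\int_0^\infty Kg\,ds=0$, and the integrals and inverses below exist, then

$$
\int_0^{\infty}K\,\omega^TR\,\omega\,ds\ \ge\ K_0^{-1}\Omega_0^TR\,\Omega_0+\Big[\int_0^\infty Kg^2ds\Big]^{-1}\bar\Omega^TR\,\bar\Omega,\qquad \bar\Omega=\int_0^\infty Kg\,\omega\,ds. \tag{2}
$$

This inequality and its variants were applied in [7] to gamma-distributed and Poisson-distributed delays. The proof there expands a three-term expression containing a free vector, completes a square in that vector, and maximizes. The calculation is carried out four times: for finite intervals, the half-line, double integrals and series.

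Inequalities of this kind are known to be instances of Bessel's inequality. Gyurkovics and Takács [6, Lemma 1] state a version for arbitrary orthogonal systems and omit the proof as standard. Laguerre polynomials are used for infinite delays in [8], and the Legendre case is obtained in [2] by applying Bessel's inequality to $R^{1/2}\omega$. Feng and Nguang [3] (see also [4]) prove a least-squares inequality for families that need not be orthogonal, and identify (2) as a special case. Quoting one of these general results would only move the work elsewhere. The shortest complete proof of (2) known to us is therefore the textbook proof of Bessel's inequality, recalled in Remark 2. This suggests the following question.

**Question 1.** Can (2) and its variants be proved together, with no free vector, no quoted integral inequality, and no computation of the norm of the projection onto $1$ and $g$?

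We show that they can, by reducing to the case $\Omega_0=\bar\Omega=0$, in which (2) is evident. The ingredients are classical. Subtracting the mean is the König–Huygens formula for the variance, and removing one component at a time is the idea of the modified Gram–Schmidt process [1]. Only the arrangement is offered here. It is much shorter than the proof in [7]. Its advantage over the textbook proof is small: one computation disappears, but the two have about the same length.

Section 2 contains the proof and the integral inequalities. Section 3 treats infinite sequences, and Section 4 concludes.

**Notations:** $R\succ0$ means that the real $n\times n$ matrix $R$ is symmetric and positive definite, and $\mathbb Z^+=\{0,1,2,\dots\}$. All functions are measurable. For a kernel $K$ we write $K_j=\int_0^\infty s^jK(s)\,ds$. Statement and equation numbers of [7] refer to its arXiv version.

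## 2 Generalized Jensen integral inequalities

This section establishes the inequality for an arbitrary finite measure, which costs no extra work. Each variant in [7] then corresponds to a choice of measure.

### 2.1 Inequalities over finite and infinite intervals

**Theorem 1.** Let $R\succ0$, let $\mu$ be a non-negative measure on a set $X$, and let $g:X\to\mathbb R$ and $\omega:X\to\mathbb R^n$. For each of the two scalar functions $\phi=1$ and $\phi=g$, put

$$
N_\phi=\int\phi^2\,d\mu,\qquad m_\phi=\int\phi\,\omega\,d\mu .
$$

Assume that $N_1$ and $N_g$ are finite and positive, that $\int\omega^TR\,\omega\,d\mu$ is finite, and that $\int g\,d\mu=0$. Then

$$
\int\omega^TR\,\omega\,d\mu\ \ge\ \frac{m_1^TR\,m_1}{N_1}+\frac{m_g^TR\,m_g}{N_g}. \tag{3}
$$

Under these assumptions $1$, $g$ and the components of $\omega$ are square integrable. Since $2|ab|\le a^2+b^2$, all integrals in the statement and the proof converge absolutely.

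**Proof:** Let $\phi$ be $1$ or $g$, and replace $\omega$ by $\tilde\omega=\omega-\phi\,m_\phi/N_\phi$. The moment $m_\phi$ becomes zero, and the other moment is unchanged because $\int g\,d\mu=0$. So the right-hand side of (3) drops by $m_\phi^TR\,m_\phi/N_\phi$. The left-hand side drops by the same amount, since

$$
\int\tilde\omega^TR\,\tilde\omega\,d\mu=\int\omega^TR\,\omega\,d\mu-2\,\frac{m_\phi^TR\,m_\phi}{N_\phi}+\frac{m_\phi^TR\,m_\phi}{N_\phi}. \tag{4}
$$

After doing this for $\phi=1$ and then for $\phi=g$, the right-hand side is zero and the left-hand side is non-negative. ∎

The choice $X=[0,\infty)$, $d\mu=K(s)\,ds$ turns (3) into (2). This is [7, Theorem 1] at full strength, because the conditions $N_1,N_g>0$ say only that the two inverses in (2) exist. Lebesgue measure on $[a,b]$ gives the finite-interval inequality of [9], stated as Lemma 1 in [7].

**Remark 1.** After both translations the function is

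$$
e=\omega-\frac{m_1}{N_1}-g\,\frac{m_g}{N_g},
$$

where $m_1,m_g$ are the original moments. The two sides of (3) therefore differ by $\int e^TRe\,d\mu$. If they are equal, then $e=0$ almost everywhere, so $\omega=c_0+g\,c_1$ almost everywhere for some constant vectors $c_0,c_1$. Conversely, such an $\omega$ has $m_1=N_1c_0$ and $m_g=N_gc_1$, so equality holds. In particular, neither coefficient in (3) can be increased.

**Remark 2.** The textbook proof forms the projection $p=m_1/N_1+g\,m_g/N_g$. It evaluates $\int p^TR\,\omega\,d\mu$, evaluates $\int p^TRp\,d\mu$ by expanding the square of $p$, and inserts both into the expansion of $\int(\omega-p)^TR(\omega-p)\,d\mu$. It reaches the same remainder as Remark 1. In the proof above, the binomial (4) is the only square expanded, and no mixed product $m_1^TR\,m_g$ arises. The zero-mean hypothesis serves only to keep each translation from disturbing the other moment.

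For applications one takes $g$ to be the delay minus its mean. With $d\mu=K(s)\,ds$ this is $g(s)=s-K_1/K_0$, and $N_g=K_2-K_1^2/K_0$. This number is positive, since $g$ vanishes at only one point. Theorem 1 then yields [7, Corollary 1]:

**Corollary 1.** Let $R\succ0$ and $K\ge0$. Assume that $0<K_0<\infty$ and that $K_2$ and $\int_0^\infty K\omega^TR\,\omega\,ds$ are finite. Then

$$
\int_0^\infty K\omega^TR\,\omega\,ds\ \ge\ K_0^{-1}\Omega_0^TR\,\Omega_0+\Big(K_2-\frac{K_1^2}{K_0}\Big)^{-1}\Omega_1^TR\,\Omega_1,
$$

where $\Omega_0$ is given in (1) and $\Omega_1=\int_0^\infty (s-K_1/K_0)K(s)\,\omega(s)\,ds$.

### 2.2 Double integral inequalities

Fix $t\in\mathbb R$, $h\ge0$ and a kernel $K\ge0$. For a function $f$ on $(-\infty,t]$, write

$$
\mathcal I[f]=\int_0^\infty\!\!\int_{t-\theta-h}^tK(\theta)f(s)\,ds\,d\theta,\qquad L_j=\int_0^\infty K(\theta)(\theta+h)^j\,d\theta .
$$

The constant $L_1=\mathcal I[1]$ is called $K_{1h}$ in [7]. The next result is [7, Theorem 2].

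**Theorem 2.** Let $R\succ0$. Assume that $L_1$ and $\mathcal I[g^2]$ are finite and positive, that $\mathcal I[\omega^TR\,\omega]$ is finite, and that $\mathcal I[g]=0$. Then

$$
\mathcal I[\omega^TR\,\omega]\ \ge\ \frac{\mathcal I[\omega]^TR\,\mathcal I[\omega]}{L_1}+\frac{\mathcal I[g\omega]^TR\,\mathcal I[g\omega]}{\mathcal I[g^2]}. \tag{5}
$$

**Proof:** Apply Theorem 1 on $X=\{(\theta,s):\theta\ge0,\ t-\theta-h\le s\le t\}$ with $d\mu=K(\theta)\,ds\,d\theta$. By the Fubini–Tonelli theorem, the $\mu$-integrals are the iterated integrals in (5). ∎

Here the delay is $t-s$, and integration in $s$ gives $\mathcal I[(t-s)^j]=L_{j+1}/(j+1)$. If $0<L_1<\infty$ and $L_3<\infty$, the centred delay and its squared norm are

$$
g(s)=t-s-\frac{L_2}{2L_1},\qquad \kappa:=\mathcal I[g^2]=\frac{L_3}{3}-\frac{L_2^2}{4L_1}. \tag{6}
$$

We have $\kappa>0$, because $g$ vanishes only on a $\mu$-null set. Theorem 2 and Remark 1 give the following.

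**Corollary 2.** Let $R\succ0$. Assume that $0<L_1<\infty$ and that $L_3$ and $\mathcal I[\omega^TR\,\omega]$ are finite. With $g$ and $\kappa$ as in (6),

$$
\mathcal I[\omega^TR\,\omega]\ \ge\ L_1^{-1}\,\mathcal I[\omega]^TR\,\mathcal I[\omega]+\kappa^{-1}\,\mathcal I[g\omega]^TR\,\mathcal I[g\omega], \tag{7}
$$

and the coefficient $\kappa^{-1}$ is best possible.

**Remark 3.** Corollary 2 in the arXiv version of [7] uses the same $g$, with a constant $\tilde K_1$ in place of $\kappa$. The closed form printed for $\tilde K_1$ in [7, (20)] equals $6\kappa$ (see Appendix A). That corollary is therefore valid, but its last term may be multiplied by six.

## 3 Generalized Jensen summation inequalities with infinite sequences

We turn to the discrete case, which is [7, Theorem 3]. Let $M:\mathbb Z^+\to[0,\infty)$, $g:\mathbb Z^+\to\mathbb R$ and $x:\mathbb Z^+\to\mathbb R^n$. All sums run over $i\in\mathbb Z^+$, and $M_j=\sum i^jM(i)$.

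**Theorem 3.** Let $R\succ0$. Assume that $M_0$ and $\sum M(i)g^2(i)$ are finite and positive, that $\sum M(i)x^T(i)Rx(i)$ is finite, and that $\sum M(i)g(i)=0$. Then

$$
\sum M(i)x^T(i)Rx(i)\ \ge\ M_0^{-1}\Pi_0^TR\,\Pi_0+\Big[\sum M(i)g^2(i)\Big]^{-1}\Pi^TR\,\Pi, \tag{8}
$$

where $\Pi_0=\sum M(i)x(i)$ and $\Pi=\sum M(i)g(i)x(i)$.

**Proof:** Apply Theorem 1 with $X=\mathbb Z^+$, $\mu(\{i\})=M(i)$ and $\omega=x$. ∎

For $g(i)=i-M_1/M_0$ we have $\sum M(i)g^2(i)=M_2-M_1^2/M_0$. This is positive exactly when $M$ is non-zero at two or more indices, and we obtain [7, Corollary 3]:

**Corollary 3.** Let $R\succ0$, and let $M$ be non-zero at two or more indices. If $M_2$ and $\sum M(i)x^T(i)Rx(i)$ are finite, then

$$
\sum M(i)x^T(i)Rx(i)\ \ge\ M_0^{-1}\Pi_0^TR\,\Pi_0+\Big(M_2-\frac{M_1^2}{M_0}\Big)^{-1}\Pi_1^TR\,\Pi_1,
$$

where $\Pi_1=\sum(i-M_1/M_0)M(i)x(i)$.

**Remark 4.** A double summation analogue of (5) is mentioned in [7] without being stated. For integers $k$ and $h\ge0$, it is Theorem 1 for the measure that puts mass $M(i)$ on each integer pair $(i,j)$ with $i\ge0$ and $k-i-h\le j\le k-1$.

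## 4 Conclusions

The three generalized Jensen theorems of [7] follow from one binomial expansion used twice. The zero-mean condition allows the two moments to be removed independently, and what remains is the non-negativity of a quadratic form. The proof also identifies the cases of equality, and with them the best coefficient in the double integral corollary. The numerical effect of that coefficient on the stability regions in [7] has not been examined here.

## Appendix A

**Verification of Remark 3.** For a kernel with $K_0,\dots,K_3$ finite and $L_1>0$, the expression in [7, (20)] is

$$
\tilde K_1=\frac{h^3}{2}K_0+2K_3+\frac{3B}{2L_1},\qquad B=h^2K_0(hK_1+2K_2)-K_2^2 .
$$

The binomial theorem gives

$$
L_1=hK_0+K_1,\quad L_2=h^2K_0+2hK_1+K_2,\quad L_3=h^3K_0+3h^2K_1+3hK_2+K_3 .
$$

Put $C=h^3K_0+4h^2K_1+4hK_2$. Multiplying out shows that

$$
L_2^2=L_1C-B,\qquad 2L_3-\tfrac32C=\tfrac12h^3K_0+2K_3 .
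$$

Hence

$$
6\kappa=2L_3-\frac{3L_2^2}{2L_1}=2L_3-\frac32C+\frac{3B}{2L_1}=\tilde K_1 .
$$

For example, $K(\theta)=e^{-\theta}$ and $h=0$ give $\kappa=1$ and $\tilde K_1=6$.
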